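\documentclass[aip,jmp,10pt,citeautoscript,reprint]{revtex4-1}

\usepackage{amsmath,amsthm,amssymb,times,bbm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ket}[1]{\lvert #1 \rangle}
\newcommand{\bra}[1]{\langle #1 \rvert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Id}{\mathbbm{1}}
\newcommand{\code}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The classical model for stabilizer states from erasure}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Gross and Walter showed that the entropies of the subsystems of a
stabilizer state agree with those of a classical random variable on phase
space, up to one unit per particle. We give a short proof of their theorem,
for pure and mixed stabilizer states in every local dimension and for all
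R\'enyi entropies. The proof erases the same particles from the quantum
state and from the random variable, and observes that both entropies grow by
the same amount. It needs no duality theory for submodules, no purification,
and no description of the reduced states as stabilizer states. The argument
also covers every state whose translates under a product of finite groups,
each acting irreducibly on one particle, are pairwise equal or orthogonal.
\end{abstract}

\maketitle

\section{Introduction and Results}

A family of discrete random variables $X_1,\dots,X_n$ has one Shannon
entropy $H(X_I)$ for each subset $I\subseteq\{1,\dots,n\}$. A relation
$\sum_I\nu_I H(X_I)\geq0$ that holds for every such family is an
\emph{information inequality}. It is \emph{balanced} if
$\sum_{I\ni i}\nu_I=0$ for each $i$. Strong subadditivity is of this kind,
and so is the inequality of Zhang and Yeung \cite{zhangyeung98}.

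A quantum state $\rho$ of $n$ particles likewise has one von Neumann entropy
$S(\rho_I)$ for each of its reduced states, and one may ask which
information inequalities survive. Recent preprints report counterexamples
for general states \cite{sun26,fanizza26}. For \emph{stabilizer states},
however, all balanced inequalities remain true \cite{grosswalter13,lmrw13}.
The reason is the main theorem of Gross and Walter \cite{grosswalter13}. Let
$M$ be the submodule of phase space that labels the stabilizer group of
$\rho$, and let $X$ be uniform on its symplectic complement $M^\perp$. Then
\begin{equation}
\label{eq:intro}
  S(\rho_I)=H(X_I)-\abs I .
\end{equation}
The last term drops out of every balanced inequality.

\bigskip

In this note we prove that theorem without evaluating either side of
\eqref{eq:intro} (Section~\ref{sec:stabilizer}). Phase space acts on $\rho$
by Weyl operators and on $X$ by translations. In both cases two translates
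are identical if the shifts agree modulo $M^\perp$, and perfectly
distinguishable otherwise. A random shift therefore adds \emph{the same
entropy} to $\rho$ and to $X$. Now a uniformly random shift of the particles
outside $I$ erases them: it leaves $\rho_I$ or $X_I$, together with
independent noise. The noise carries one unit of entropy per erased quantum
particle and two units per erased classical particle. This difference is the
correction term in \eqref{eq:intro}.

For example, take a Bell pair of qubits, for which $X=(Y,Y)$ with $Y$
uniform on $\ZZ_2^2$. Erasing the second particle mixes four distinguishable
translates. The quantum entropy rises from $0$ to $2$, and the classical
entropy from $2$ to $4$. Discarding the noise leaves $S(\rho_1)=2-1$ and
$H(X_1)=4-2$.

\medskip

The symplectic form serves only to show that translates are equal or
orthogonal. If this property is assumed instead, the phase space of each
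particle can be replaced by any finite group acting irreducibly
(Section~\ref{sec:orbits}). Ref.~\onlinecite{grosswalter13} also has a
separate result on Gaussian states, which we do not revisit.

\medskip

{\bf Related Work.}
We know of two earlier routes to \eqref{eq:intro}. Both start by showing
that $\rho_I$ is the stabilizer state of the submodule $M_I$ of vectors
supported on $I$, and by computing its rank.

Gross and Walter \cite{grosswalter13} then use the duality of finite Abelian
groups to obtain $\abs M\abs{M^\perp}=d^{2n}$ and $(M^\perp)^\perp=M$. From
these they deduce that the projection of $M^\perp$ to the particles in $I$
is the symplectic complement of $M_I$, whose size they can count. See also
Refs.~\onlinecite{walter14,majenz14}.

Linden, Mat\'u\v{s}, Ruskai, and Winter \cite{lmrw13} use
$S(\rho_I)=S(\rho_{I^c})$ instead. This is quicker, but it applies to pure
states. To reach \eqref{eq:intro} for mixed states, one must also construct
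a stabilizer purification and identify the resulting classical marginal with
the uniform distribution on $M^\perp$. The route through pure states is
still in use in recent work \cite{vacuum26}.

Our proof omits the common first step and both continuations. Its
ingredients are familiar from quantum error correction, where they are
usually stated for qubits. Distinct syndromes label orthogonal subspaces
\cite{gottesman96}. An erasure can be modeled by a uniformly random Pauli
error, and Delfosse and Z\'emor \cite{delfossezemor12} count the syndromes
that it produces. Goodenough \emph{et al.}\ \cite{goodenough24} use the fact
that Pauli noise turns a code projector into a mixture of orthogonal
projectors, governed by the syndrome distribution. Rains \cite{rains98}
expresses the purities of reduced states by averages over errors, which
comes close to the R\'enyi-2 version of \eqref{eq:intro}. Hein, Eisert, and
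Briegel \cite{hein04} write reductions of graph states as mixtures of
translates. The step that we have not seen elsewhere is to apply the same
erasure to the classical model, so that the number of syndromes cancels, and
to fix the remaining constant at $I=\emptyset$.

{\bf Convention.}
Logarithms are taken to base $d$, the local dimension. In
Section~\ref{sec:orbits} any fixed base greater than one will do. The empty
subsystem has entropy zero.

\section{Stabilizer States}
\label{sec:stabilizer}

We first set up notation and verify two elementary facts, one about erasure
and one about entropy. Theorem~\ref{thm:main} and its consequences follow.

Fix an integer $d>1$ and put $\omega=e^{2\pi\mathrm i/d}$. The \emph{phase
space} of $n$ particles is $V=(\ZZ_d^2)^n$. Vectors $v,v'$ with components
$(p_i,q_i)$ and $(p_i',q_i')$ have \emph{symplectic product}
$[v,v']=\sum_i(p_iq_i'-q_ip_i')$. We write $V_I$ for the vectors supported
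on $I$, and $v_I$ for the components of $v$ in $I$. The \emph{Weyl
operators} of one particle act on $\CC^d$ by
\begin{equation*}
  w(p,q)\ket x=c(p,q)\,\omega^{px}\ket{x+q},
\end{equation*}
and $w(v)=\bigotimes_i w(p_i,q_i)$. For odd $d$ the phase is
$c(p,q)=\omega^{2^{-1}pq}$, with the inverse taken modulo $d$. For even $d$
any phases with $c(0,0)=1$ may be used. Acting on basis vectors, one finds
\begin{equation}
\label{eq:commute}
  w(u)w(v)=\omega^{[u,v]}\,w(v)w(u)
\end{equation}
and $\tr\big(w(u)^\dagger w(v)\big)=d^n\delta_{u,v}$. For odd $d$ one also
finds $w(u)w(v)=\omega^{2^{-1}[u,v]}w(u+v)$.

A \emph{stabilizer group} is a finite Abelian group of multiples of Weyl
operators that contains no scalar other than $\Id$. Its elements can be
listed as $g_m=\mu(m)w(m)$, where $m$ runs over a submodule $M\subseteq V$.
By \eqref{eq:commute}, $M$ is \emph{isotropic}, that is, contained in
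\begin{equation*}
  M^\perp=\{v\in V:[m,v]=0\text{ for all }m\in M\}.
\end{equation*}
The \emph{code} $\code$ is the space of vectors fixed by every $g_m$. The
average of the $g_m$ is the projector onto $\code$, and it has trace
$d^n/\abs M>0$. The \emph{stabilizer state} $\rho$ is the maximally mixed
state on $\code$, so that
\begin{equation}
\label{eq:expansion}
  \rho=d^{-n}\sum_{m\in M}\mu(m)w(m).
\end{equation}
For odd $d$, the state with $\mu\equiv1$ is called \emph{canonical}, and the
\emph{Wigner function} is, in the convention of
Ref.~\onlinecite{grosswalter13},
\begin{equation}
\label{eq:wigner}
  W_\rho(v)=d^{-2n}\sum_{u\in V}\omega^{-2^{-1}[v,u]}
  \tr\big(w(u)^\dagger\rho\big).
\end{equation}
We will use \eqref{eq:expansion} in the proof only to evaluate $W_\rho$.

\medskip

The first fact is that a random Weyl operator erases a particle. Indeed,
conjugation by $w(p,q)$ sends $\ket x\bra y$ to
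$\omega^{p(x-y)}\ket{x+q}\bra{y+q}$, and the average of this over $p$ and
$q$ is $\delta_{x,y}\Id/d$. Hence, if $E$ is uniform on $V_{I^c}$,
\begin{equation}
\label{eq:erase}
  \EE\big[w(E)\rho\,w(E)^\dagger\big]
  =\rho_I\otimes\frac{\Id}{d^{\abs{I^c}}}.
\end{equation}

The second fact concerns the \emph{R\'enyi entropies}
$(1-\alpha)^{-1}\log\sum_k\lambda_k^\alpha$. The weights $\lambda_k$ are the
nonzero probabilities of a random variable or the nonzero eigenvalues of a
state, and we write $H_\alpha$ and $S_\alpha$ accordingly. The cases
$\alpha=1,\infty$ are defined as limits, with $H_1=H$ and $S_1=S$. Splitting
each weight into $N$ equal parts multiplies the sum by $N^{1-\alpha}$, and
so raises the entropy by $\log N$. We call this the \emph{splitting rule}.
It applies when we adjoin an independent, maximally mixed system with $N$
levels. It also applies when we mix, with equal probabilities, $N$ copies of
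a state or distribution that have orthogonal or disjoint supports.

\begin{theorem}[Classical model; Gross and Walter]
\label{thm:main}
Let $d>1$ be any integer, and let $\rho$ be a pure or mixed stabilizer state
on $(\CC^d)^{\otimes n}$ with isotropic submodule $M$. Let
$X=(X_1,\dots,X_n)$ be uniform on $M^\perp$. For every
$I\subseteq\{1,\dots,n\}$ and every $\alpha\in[0,\infty]$,
\begin{equation}
\label{eq:main}
  S_\alpha(\rho_I)=H_\alpha(X_I)-\abs I,
\end{equation}
and neither side depends on $\alpha$.

If $d$ is odd, there is an $a\in V$ such that $W_{\rho_I}$ is the
distribution of $(X+a)_I$ for every $I$. For the canonical state one can
take $a=0$.
\end{theorem}

\begin{proof}
By \eqref{eq:commute}, $w(v)\code$ is the joint eigenspace on which each
unitary $g_m$ has eigenvalue $\omega^{[m,v]}$. Thus $w(v)\rho\,w(v)^\dagger$
depends only on the coset $v+M^\perp$, and different cosets give states with
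orthogonal supports. Likewise, the distribution of $X+v$ depends only on
that coset, and different cosets give disjoint supports.

Let $E$ be uniform on $V_{I^c}$ and independent of $X$. The coset
$E+M^\perp$ is a homomorphic image of $E$, so it is uniform on some number
$N$ of values. The state \eqref{eq:erase} is therefore an equal mixture of
$N$ orthogonal copies of $\rho$, and the distribution of $X+E$ is an equal
mixture of $N$ disjoint copies of that of $X$. On the other hand, $X+E$
consists of $X_I$ and an independent uniform element of $V_{I^c}$. The
splitting rule gives
\begin{equation}
\label{eq:pair}
\begin{aligned}
  S_\alpha(\rho_I)+\abs{I^c}&=S_\alpha(\rho)+\log N,\\
  H_\alpha(X_I)+2\abs{I^c}&=H_\alpha(X)+\log N.
\end{aligned}
\end{equation}
Subtracting, we see that $H_\alpha(X_I)-S_\alpha(\rho_I)-\abs I$ does not
depend on $I$. It vanishes for $I=\emptyset$, which proves \eqref{eq:main}.
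The right-hand sides of \eqref{eq:pair} do not depend on $\alpha$, because
$\rho$ and $X$ are uniform on their supports.

The statement for odd $d$ is the usual direct calculation
\cite{gross06,grosswalter13}. The sum of a nontrivial character of a finite
group is zero, since it is unchanged on multiplication by any value of the
character. Summing \eqref{eq:wigner} over $v_{I^c}$ thus retains only the
terms with $u\in V_I$, and yields $W_{\rho_I}(v_I)$. In particular, $W_\rho$
sums to one. Next, $w(m)w(m')=w(m+m')$ on $M$, so $\mu$ is a character of
$M$. By \eqref{eq:expansion},
\begin{equation*}
  W_\rho(v)=d^{-2n}\sum_{m\in M}\mu(m)\,\omega^{-2^{-1}[v,m]}.
\end{equation*}
This is constant on the set of those $v$ with
$\omega^{2^{-1}[v,m]}=\mu(m)$ for all $m\in M$, and zero elsewhere. The set
is nonempty because $W_\rho$ sums to one. Hence it is a coset $a+M^\perp$,
and it contains $0$ if $\mu\equiv1$.
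\end{proof}

The consequences drawn in Refs.~\onlinecite{grosswalter13,lmrw13} follow as
they do there. We write $I_\rho$ for the quantum mutual information and its
conditional version.

\begin{corollary}
\label{cor:inequalities}
The von Neumann entropies of a stabilizer state obey every balanced
information inequality. For pairwise disjoint sets of particles $A,B,C,D$,
they also obey the Ingleton inequality
\begin{equation*}
  I_\rho(A{:}B)\leq I_\rho(A{:}B|C)+I_\rho(A{:}B|D)+I_\rho(C{:}D).
\end{equation*}
\end{corollary}

\begin{proof}
For balanced coefficients,
$\sum_I\nu_I\abs I=\sum_i\sum_{I\ni i}\nu_I=0$. By \eqref{eq:main}, a
balanced expression thus takes the same value on $\rho$ as on $X$. This
gives the first claim. The Ingleton inequality is balanced, and it holds for
$X$ because $X$ is uniform on a subgroup of a product
(Appendix~\ref{app:ingleton}).
\end{proof}

The counting formula on which the original proof rests is now a consequence,
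for the submodules that label stabilizer groups. Indeed, \eqref{eq:main} for
the full system reads $\log\abs{M^\perp}=n+S(\rho)=2n-\log\abs M$.

\section{States with Orthogonal Translates}
\label{sec:orbits}

We now record what the argument gives without a phase space. For each
particle $i$, let $\Gamma_i$ be a finite group with an irreducible unitary
representation $U_i$ on $\CC^{d_i}$, possibly projective. The group
$\Gamma=\prod_i\Gamma_i$ acts on states through conjugation by
$U(\gamma)=\bigotimes_iU_i(\gamma_i)$. We say that $\rho$ has
\emph{orthogonal translates} if each $U(\gamma)\rho\,U(\gamma)^\dagger$
either equals $\rho$ or has support orthogonal to that of $\rho$.

Stabilizer states are examples, with $\Gamma_i=\ZZ_d^2$. For another class,
suppose that the $U_i$ are ordinary representations. The isotypic components
of a normal subgroup of $\Gamma$ are mutually orthogonal and are permuted by
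$\Gamma$. The maximally mixed state on any one of them therefore has
orthogonal translates. This is the construction behind Clifford codes
\cite{klappenecker00}.

\begin{theorem}[Classical model for orthogonal translates]
\label{thm:orbits}
With $\Gamma_i$ and $U_i$ as above, let $\rho$ have orthogonal translates,
and let $X$ be uniform on the subgroup $\Lambda\subseteq\Gamma$ that fixes
$\rho$. For every $I$ and every $\alpha\in[0,\infty]$,
\begin{equation*}
  S_\alpha(\rho_I)=H_\alpha(X_I)-\sum_{i\in I}\log\frac{\abs{\Gamma_i}}{d_i}.
\end{equation*}
\end{theorem}

\begin{proof}
The translates of $\rho$ are indexed by the left cosets $\gamma\Lambda$ and
have pairwise orthogonal supports. The variable $\gamma X$ is uniform on
$\gamma\Lambda$. Let $E$ be uniform on $\prod_{i\notin I}\Gamma_i$ and
independent of $X$. Then $E\Lambda$ is uniform on an orbit of cosets, say of
size $N$. By Schur's lemma, averaging over conjugation by $U(E)$ replaces
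each particle outside $I$ by a maximally mixed one. Also, $EX$ consists of
$X_I$ and an independent uniform element of $\prod_{i\notin I}\Gamma_i$. The
splitting rule gives
\begin{align*}
  S_\alpha(\rho_I)+\sum_{i\notin I}\log d_i&=S_\alpha(\rho)+\log N,\\
  H_\alpha(X_I)+\sum_{i\notin I}\log\abs{\Gamma_i}&=H_\alpha(X)+\log N.
\end{align*}
Subtract, and compare with the case $I=\emptyset$.
\end{proof}

The correction is again a sum of single-particle terms, and
Appendix~\ref{app:ingleton} does not assume commutativity. The proof of
Corollary~\ref{cor:inequalities} therefore carries over.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:orbits}, the von Neumann entropies
of $\rho$ obey every balanced information inequality, as well as the
Ingleton inequality for pairwise disjoint sets of particles.
\end{corollary}

We do not claim that these states have entropies outside the cone generated
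by stabilizer states.

\appendix
\section{The Ingleton Inequality for Subgroups}
\label{app:ingleton}

This appendix is needed only for the corollaries. It reproduces a known
argument \cite{hammer00,lmrw13}. Let $X$ be uniform on a subgroup $\Lambda$
of a product of $n$ finite groups.

{\bf Common information.}
Let $K_I$ be the kernel of the projection of $\Lambda$ to the factors in
$I$. Knowing $X_I$ amounts to knowing the coset $XK_I$, so
$H(X_I)=\log(\abs\Lambda/\abs{K_I})$. Kernels are normal, and
$K_A\cap K_B=K_{A\cup B}$. Hence $K_AK_B$ is a subgroup of order
$\abs{K_A}\abs{K_B}/\abs{K_{A\cup B}}$. The coset $Z=XK_AK_B$ is thus a
function of $X_A$, is also a function of $X_B$, and has entropy
$H(Z)=I(X_A{:}X_B)$.

{\bf The inequality.}
By the chain rule,
\begin{equation*}
  I(Z{:}X_D)\leq I(ZX_C{:}X_D)\leq I(X_C{:}X_D)+H(Z|X_C).
\end{equation*}
Adding $H(Z|X_D)$ to both ends gives
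\begin{equation*}
  H(Z)\leq H(Z|X_C)+H(Z|X_D)+I(X_C{:}X_D).
\end{equation*}
Since $Z$ is a function of either of $X_A$ and $X_B$, data processing yields
$H(Z|X_C)=I(Z{:}Z|X_C)\leq I(X_A{:}X_B|X_C)$, and likewise with $D$ in place
of $C$. Substituting these bounds proves the Ingleton inequality for $X$.

\end{document}
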